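# The Price of Confluence in Constraint Handling Rules: A Lower Bound for Union-Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program in Constraint Handling Rules (CHR) is confluent if its result does not depend on the order of rule applications. Confluence modulo equivalence tolerates different representations of the result. Gall and Frühwirth gave a criterion for it that applies to *compatible* equivalence relations, i.e. congruences with a split property. We ask whether these properties can be obtained without losing efficiency.

For union-find on $n$ elements, they cannot. We consider programs whose stores between operations are ground and have arguments of $O(\log n)$ bits. Time counts rule applications and the index lookups that a deterministic procedure needs to answer queries. Every such program that is confluent, under any invariant admitting all batches of operations, needs amortized time $\Omega(\log\log n)$ per operation. If its queries take constant amortized time, its unions take amortized time $n^{\Omega(1)}$. Both bounds persist modulo any compatible equivalence, when queries must work on all equivalent stores and are charged for the worst of them. Modulo a congruence without the split property, inverse-Ackermann time is attainable. The lower bounds follow from a cell-probe trade-off for deterministic order-independent data structures, which we prove with the Borsuk–Ulam theorem.

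## 1 Introduction

*Constraint Handling Rules (CHR)* is a language of multiset rewriting rules [1]. Two of its attractions are efficiency and confluence. Imperative algorithms can be expressed in CHR with their usual running time [2]. A *confluent* program may receive its input in any order and may be executed in parallel without a change in the result.

The standard test case for both properties is *union-find*. Schrijvers and Frühwirth implemented it with the optimal amortized time $O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function [3]. Their program is not confluent, and they attribute this to the algorithm. One cause is harmless: the answer to a query depends on when it is asked. But even if the answers are disregarded, the stored trees depend on the order of the operations. This leaves open whether a different algorithm could be both fast and confluent.

*Confluence modulo equivalence* [4,5] is designed for such differences in representation. Gall and Frühwirth [6] obtained a criterion for it that works with invariants and needs no meta-level. In return, the equivalence has to be *compatible*: it must be a congruence, and decompositions of a state must carry over to equivalent states. They argue from examples that this class is useful in practice. How much the restriction costs was not known.

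We show that confluence costs running time and that compatible equivalences do not remove this cost. The lower bounds concern programs whose stores between operations are ground, with polynomially bounded arguments. They use the cost model of Section 2.3, which counts rule applications and deterministic query lookups, the latter maximized over equivalent stores. This paper contributes

- a normal form for compatible equivalence relations on ground states, which turns a program that is confluent modulo such a relation into an order-independent data structure (cf. Section 3),
- the trade-off $\log n\le 2^{O(q)}\log(u\log n)$ between the amortized union time $u$ and query time $q$ of these programs, derived from a general cell-probe theorem (cf. Section 4), and
- a separation between compatible equivalences and general congruences: with constant query time, unions need time $n^{\Omega(1)}$ in the first case and only $O(\log n)$ in the second (cf. Section 5).

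The program may use arbitrary built-in constraints, remember all its operations, and reorganize its store during queries. To our knowledge, this is the first separation in running time between confluence and confluence modulo equivalence in CHR.

Section 2 fixes the notions of confluence and cost. Sections 3 to 5 contain the results above, and Section 6 compares them with earlier work. Two proofs are deferred to Appendix A.

## 2 Preliminaries

We recall the notions needed from [6] and then define union-find programs. We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Confluence Modulo Equivalence

An *invariant* $\mathcal I$ of a transition relation $\mapsto$ is a set of states closed under $\mapsto$. A state without successors is *final*.

**Definition 1 ($\mathcal I$-confluence modulo $\approx$ [6]).** A transition system is *$\mathcal I$-confluent modulo* an equivalence relation $\approx$ if the following holds for all $\sigma_1\approx\sigma_1'$ in $\mathcal I$. Whenever $\sigma_1\mapsto^*\sigma_2$ and $\sigma_1'\mapsto^*\sigma_2'$, there are $\sigma_3\approx\sigma_3'$ with $\sigma_2\mapsto^*\sigma_3$ and $\sigma_2'\mapsto^*\sigma_3'$. If $\approx$ is the identity, the system is *$\mathcal I$-confluent*.

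The lower bound uses only one consequence: all final states reachable from a given state in $\mathcal I$ are equivalent.

### 2.2 Constraint Handling Rules

A CHR program is a finite set of rules $H_{\rm k}\setminus H_{\rm r}\Leftrightarrow G\mid B$. Such a rule applies if the state contains constraints that match $H_{\rm k}$ and $H_{\rm r}$ and satisfy the guard $G$. It replaces those matching $H_{\rm r}$ by the body $B$. We use the operational semantics of [6]. It is *monotone*: a derivation remains valid when constraints are added to its states.

For each $n$, let $\mathcal C_n$ be the set of ground constraints of the program whose arguments are integers bounded by a fixed polynomial in $n$. We fix a linear order on $\mathcal C_n$. A *data state* is a finite multiset over $\mathcal C_n$. The distance of two data states is $\operatorname{dist}(\sigma,\tau)=\sum_c|\sigma(c)-\tau(c)|$.

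A rule removes and adds a bounded number of constraints. Hence two data states connected by $t$ rule applications have distance $O(t)$, even if the intermediate states contain variables.

On data states, the merge operator of [6] is the multiset union $\uplus$.

**Definition 2 (compatibility [6]).** An equivalence relation $\approx$ on data states is a *congruence* if $\sigma_1\approx\tau_1$ and $\sigma_2\approx\tau_2$ imply $\sigma_1\uplus\sigma_2\approx\tau_1\uplus\tau_2$. It has the *split property* if $\sigma_1\uplus\sigma_2\approx\tau$ implies $\tau=\tau_1\uplus\tau_2$ for some data states $\tau_1\approx\sigma_1$ and $\tau_2\approx\sigma_2$. It is *compatible* if it has both properties.

We use compatibility in this sense throughout. The behaviour of $\approx$ on other states plays no role.

### 2.3 Union-Find Programs

CHR implementations access the store through indexes [2,3]. A *pattern* is a constraint symbol with values for some of its arguments. A *lookup* has one of two forms:

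- $\mathit{first}(p)$ returns the least constraint of the state that matches the pattern $p$.
- $\mathit{next}(p,c)$ returns the next such constraint after $c$, provided that $c$ is in the state and matches $p$.

A lookup also returns the multiplicity of the constraint found. In all other cases it returns *nil*.

**Definition 3 (union-find program).** The *operations* are the constraints $\mathit{union}(x,y)$ and $\mathit{query}(x,y)$ with $x,y\in[n]$. A *union-find program* is a CHR program together with, for each $n$, a data state $\sigma_n$ of polynomial size, an invariant $\mathcal I$, an equivalence relation $\approx$, and a deterministic *answer procedure* that reads states by lookups. For every multiset $O$ of operations we require:

1. The goal $\sigma_n\uplus O$ lies in $\mathcal I$, and all its derivations terminate in data states.
2. Given $x,y$ and any data state equivalent to a final state of this goal, the answer procedure decides whether the unions in $O$ connect $x$ and $y$.

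Answers are not stored, so their dependence on timing does not affect confluence. The constraint $\mathit{query}(x,y)$ may trigger a reorganization of the store, such as path compression. A program with read-only queries simply deletes it.

**Definition 4 (amortized time).** A *run* of a sequence of operations starts in $\sigma_n$, adds the operations one by one, and derives a final state after each. Its *cost* is the number of rule applications plus the lookups charged to the queries. A query posed in state $\tau$ is charged the largest number of lookups that the answer procedure makes for it on a data state $\tau'\approx\tau$.

The program has *union time* $u\ge1$ and *query time* $q\ge1$ if every sequence of $m$ unions and $m'$ queries has a run of cost at most $u(m+n)+qm'$.

If $\approx$ is the identity, a query is charged just the lookups it actually makes. The search for applicable rules and the evaluation of built-in constraints are free, which only strengthens a lower bound.

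**Example 1 (Weighted Labels).** Let each element $x$ carry the name $l$ of its class in a constraint $\mathit{label}(x,l)$, initially with $l=x$. A union relabels the smaller class, or the class of its second argument in case of a tie. A query needs two lookups, and each element is relabelled at most $\log n$ times. So $q=O(1)$ and $u=O(\log n)$. The program is not confluent: $\mathit{union}(1,2)$ and $\mathit{union}(2,3)$ produce the common label 1 in one order and 2 in the other.

## 3 Compatibility and Order Independence

We first show that a compatible equivalence can only ignore or identify individual constraints. Call a constraint $c$ *null* if $\{c\}\approx\emptyset$. Let $\nu(\sigma)$ arise from $\sigma$ by deleting all null constraints and replacing every other constraint $c$ by the least $c'$ with $\{c'\}\approx\{c\}$.

**Lemma 1 (normal form).** *Let $\approx$ be compatible and let $\sigma,\tau$ be data states. Then $\sigma\approx\nu(\sigma)$ and $\operatorname{dist}(\nu(\sigma),\nu(\tau))\le\operatorname{dist}(\sigma,\tau)$. Moreover, $\sigma\approx\tau$ if and only if $\nu(\sigma)=\nu(\tau)$.*

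*Proof.* The congruence property gives $\sigma\approx\nu(\sigma)$ and hence the "if" direction. The distance bound holds because $\nu$ acts on each constraint separately.

For the converse, first let $\rho\approx\emptyset$. The empty state splits only into empty states, so every constraint of $\rho$ is null and $\nu(\rho)=\emptyset$.

Next let $\rho\approx\{c\}$. We claim that $\nu(\rho)=\nu(\{c\})$. For null $c$ this was just shown. Otherwise $\rho=\{c'\}\uplus\rho'$ with $c'$ not null. The split property divides $\{c\}$ into parts equivalent to $\{c'\}$ and $\rho'$. The first part cannot be empty. Hence $\{c'\}\approx\{c\}$ and $\rho'\approx\emptyset$, which proves the claim.

Finally let $\sigma\approx\tau$ with $\sigma\ne\emptyset$. Repeated splitting divides $\tau$ into parts equivalent to the single constraints of $\sigma$. Apply the claim to each part. ∎

This lets us pass to the cell-probe model. A *memory* is a function from a finite set $A$ of addresses to a finite set $\Gamma$ of contents. The distance of two memories is the number of cells in which they differ. A *decision tree* probes cells adaptively and outputs $+1$ or $-1$.

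**Definition 5 (order-independent structure).** An *order-independent structure* on $[n]$ with word size $w$ assigns a memory $R(O):A\to\Gamma$ to every multiset $O$ of at most $n^2$ operations, where $|A|,|\Gamma|\le2^w$. For all $x,y$ it has a decision tree $Q_{xy}$ that outputs $+1$ on $R(O)$ if and only if the unions in $O$ connect $x$ and $y$.

An operation $o$ executed after $O$ costs $\operatorname{dist}(R(O),R(O\uplus\{o\}))$. A query additionally costs the probes of its tree on $R(O)$. The structure has *times* $(u,q)$ if every sequence of $m$ unions and $m'$ queries with $m+m'\le n^2$ costs at most $u(m+n)+qm'$.

The memory may depend on the whole multiset $O$, not only on the partition that $O$ generates.

**Lemma 2 (reduction).** *Let a union-find program with union time $u$ and query time $q$ be $\mathcal I$-confluent modulo a compatible $\approx$. Then there is an order-independent structure with times $(O(u),O(q))$ and word size $O(\log(nuq))$.*

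*Proof.* All final states of $\sigma_n\uplus O$ are equivalent. By Lemma 1 they have a common normal form $\nu_O$. Let the addresses be the lookups, and let $R(O)$ hold their results on $\nu_O$. There are polynomially many lookups, and $\nu_O$ has at most $n^{O(1)}(u+q)$ constraints. This bounds the word size.

Consider a run. By monotonicity, the state reached after the operations in $O$ is a final state of $\sigma_n\uplus O$. An operation with $t$ rule applications changes this state, and hence its normal form, by $O(t+1)$ constraints. A constraint matches $O(1)$ patterns, and adding or removing it changes at most two lookups per pattern. So $O(t+1)$ cells change.

The answer procedure provides the decision trees. Its lookups on $\nu_O$ are covered by the charge in Definition 4, because $\nu_O$ is equivalent to the current state. ∎

**Example 2 (Weighted Labels (cont.)).** One would like to identify $\mathit{label}(1,1),\mathit{label}(2,1)$ with $\mathit{label}(1,2),\mathit{label}(2,2)$. The obvious compatible relation identifies $\mathit{label}(x,1)$ with $\mathit{label}(x,2)$. But then both states are also equivalent to $\mathit{label}(1,1),\mathit{label}(2,2)$, which describes another partition. The label has to be renamed in the whole class at once.

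## 4 A Lower Bound for Confluent Union-Find

The proof grows two large classes, which we mark by the signs $+$ and $-$. Exchanging the signs does not change the operations, so it does not change an order-independent memory. We show that fast queries nevertheless yield a slowly varying vector that is negated when the signs are exchanged and never vanishes. This is impossible for topological reasons.

### 4.1 Odd Maps

A map $g$ is *odd* if $g(-z)=-g(z)$. We use three classical results.

- *Borsuk–Ulam theorem* [7]. Every continuous odd map from a $d$-dimensional sphere to $\mathbb R^d$ has a zero.
- *Kashin's theorem* [8]. There is a constant $c_0\in(0,1]$ such that every $\mathbb R^n$ has a subspace of dimension at least $n/2$ on which $\|z\|_1\ge c_0\sqrt n\,\|z\|$.
- *Crofton's formula* [9]. Consider a smooth map from a compact $d$-manifold to a unit sphere. Its $d$-dimensional volume, counted with multiplicity, is $\frac12\operatorname{vol}(S^d)$ times the expected number of points that it sends into a uniformly random linear subspace of codimension $d$.

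**Lemma 3 (odd maps).** *There are constants $\gamma\in(0,1)$ and $c_1>0$ with the following property. Let $n\ge4$, and let $g$ be an odd Lipschitz map from $\mathbb R^n$ to a Euclidean space. Suppose that $\|g(z)\|\ge1$ whenever at least $\gamma n$ coordinates of $z$ have absolute value at least 1. If $\sum_{x\in[n]}\|\partial_xg(z)\|\le\ell$ for almost all $z$, then $\ell\ge c_1\sqrt n$.*

*Proof.* Let $S$ be the sphere of radius $\rho=2\sqrt n/c_0$ in Kashin's subspace. Its dimension $d$ is at least $n/4$. If $z\in S$ has exactly $k$ coordinates of absolute value at least 1, then $2n\le\|z\|_1\le n+\rho\sqrt k$. So $k\ge\gamma n$ for $\gamma=c_0^2/4$, and $\|g\|\ge1$ on $S$.

After convolution with a narrow, smooth, even probability density, we may assume that $g$ is smooth and odd, that the derivative bound holds everywhere, and that $\|g\|\ge1/2$ on $S$. Then $\hat g=g/\|g\|$ satisfies $\sum_x\|\partial_x\hat g\|\le2\ell$ on $S$.

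The sum of the singular values of a matrix is at most the sum of its column norms, and restriction to a subspace does not increase it. By the inequality of arithmetic and geometric means, the Jacobian of $\hat g|_S$ is at most $(2\ell/d)^d$. Thus $\hat g|_S$ has volume at most $(2\ell\rho/d)^d\operatorname{vol}(S^d)$.

By the Borsuk–Ulam theorem, $\hat g$ sends an antipodal pair of $S$ into every subspace of codimension $d$. By Crofton's formula, its volume is at least $\operatorname{vol}(S^d)$. Hence $\ell\ge d/(2\rho)\ge c_0\sqrt n/16$. ∎

The next lemma produces odd maps from shallow decision trees. Let $F$ be a nonempty set of memories $A'\to\Gamma'$, and let $\Omega=F\times\{\pm1\}$. For $y\in\mathbb R^\Omega$ put $y^*(f,s)=y(f,-s)$. We call $y$ *$r$-attainable* if there is a random decision tree $Q$ of depth at most $r$ such that
$$y(f,s)\le s\cdot\mathbb E\,Q(f)\qquad\text{for all }(f,s)\in\Omega.$$

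**Lemma 4 (smoothing).** *Let $0<\eta\le1$ and $N=4(|A'||\Gamma'|)^r$. There is a map $\Psi:\mathbb R^\Omega\to\mathbb R^N$ such that, for all $y$ and $y'$,*

1. $\Psi(y^*)=-\Psi(y)$,
2. $\|\Psi(y)-\Psi(y')\|\le512\,\eta^{-5/2}\sqrt{\ln|\Omega|\,\ln N}\;\|y-y'\|_\infty$,
3. $\|\Psi(y)\|\ge1$ *if $y$ is $r$-attainable and $\max y\ge\eta$.*

The proof is in Appendix A.1. The square root of $\ln|\Omega|$ is essential, since $\ln|\Omega|$ can be close to $n$ and Lemma 3 only provides $\sqrt n$.

### 4.2 Hard Sequences

Fix an order-independent structure with $n\ge4$, word size $w\ge\log n$ and times $u,q\ge1$. Up to the end of the proof of Theorem 1, $O(\cdot)$ hides only absolute constants. Put $\varepsilon=\gamma/16$ and $\delta=\varepsilon^2/4$.

Fix a graph $H$ on $[n]$ with $m=O(n)$ edges in which any two disjoint sets of at least $\varepsilon n$ vertices are joined by an edge. It exists because $\lceil2n/\varepsilon^2\rceil$ random pairs miss two given sets with probability at most $e^{-2n}$, and there are at most $3^n$ choices of the two sets.

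Every set $S$ of at least $3\varepsilon n$ vertices induces a component of size at least $\varepsilon n$. Otherwise some union of components would have size in $[\varepsilon n,2\varepsilon n)$ and no edge to the rest of $S$. This component misses fewer than $\varepsilon n$ vertices of $S$. We call it the *giant* of $S$.

We use the parameters
$$M=\lceil u(m+n)+3n/\delta^2\rceil,\qquad r=\lceil2q/\delta\rceil,\qquad\Lambda=1+2qM/n,\qquad L=8r.$$
Thus $M=O(un)$, $L=O(q)$ and $\Lambda=O(uq)$. For a large constant $C$, chosen at the end, define
$$Z=Cq^3uw,\qquad B_0=1,\qquad B_{j+1}=(ZB_j)^{14}.$$
The hidden constants will not depend on $C$. We assume
$$B_L\le n\tag{1}$$
and derive a contradiction. Since (1) implies $Z\le n$, we have $m+M\le n^2$ for large $C$.

A *signed vector* is an element $v\in\{-1,0,1\}^n$. It is *large* if it has at least $\gamma n$ nonzero entries. Write $v\preceq v'$ if $v'$ agrees with $v$ on the nonzero entries of $v$. A *chain* is a sequence that increases under $\preceq$. Let $U(v)$ consist of the operations $\mathit{union}(x,y)$ for the edges $xy$ of $H$ with $x<y$ and $v_x=v_y\ne0$.

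Given a sequence of $M$ queries, let $R_i(v)$ be the memory for $U(v)$ together with the first $i$ queries. Define the metric
$$D_i(v,v')=\operatorname{dist}(R_i(v),R_i(v'))+\|v-v'\|_1 .$$
A pair $(x,y)$ is *slow* on a memory if $Q_{xy}$ makes more than $r$ probes on it.

**Lemma 5 (hard sequences).** *There is a sequence of $M$ queries with the following properties.*

1. *$R_i(-v)=R_i(v)$ for all $i$ and $v$.*
2. *For every $i$, every chain has $D_i$-length at most $\Lambda n$.*
3. *For every $v$, $\sum_{i<M}\operatorname{dist}(R_i(v),R_{i+1}(v))\le\Lambda n$.*
4. *For every $v$ and at least half of the indices $0\le i<M$, at most $\varepsilon^2n^2$ pairs are slow on $R_i(v)$.*

*Proof.* Property 1 follows from $U(-v)=U(v)$. Any sequence of at most $m$ unions and at most $M$ queries costs at most $2qM$. For property 2, execute the first $i$ queries and then add the unions along the chain. The $\ell_1$-length of the chain adds at most $n$. For property 3, execute $U(v)$ and then the queries. By order independence, both arguments concern the same memories.

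For property 4, choose the queries independently and uniformly from $[n]^2$. Fix $v$, and let $p_i$ be the fraction of pairs that are slow on $R_i(v)$. This is the conditional probability that query $i+1$ is slow when the queries are executed after $U(v)$. By the cost bound, at most $2qM/r\le\delta M$ of these queries are slow. Azuma's inequality therefore gives
$$\Pr\Big[\sum_{i<M}p_i>2\delta M\Big]\le e^{-\delta^2M/2}<3^{-n}.$$
So some sequence has $\sum_ip_i\le2\delta M$ for all $3^n$ vectors $v$. Then $p_i\le4\delta=\varepsilon^2$ for at least half of the indices. ∎

We fix this sequence. From now on every tree $Q_{xy}$ is cut off at depth $r$, with arbitrary outputs at the new leaves.

### 4.3 Patches

A few cells may be read by very many queries, so that one change affects many answers. We record such cells separately.

For $0\le j<L$, a *patch of scale $j$* consists of an *anchor* $a\in[n]$ and contents for at most $rn/B_{j+1}$ cells. If $R$ is a memory and $f$ is a patch, $R[f]$ denotes $R$ with these contents written over it.

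We regard $f$ itself as a memory. It has one extra address for the anchor, and it holds a blank in each cell that it does not overwrite. Let $F_j$ be the set of patches of scale $j$, and let $\Omega_j=F_j\times\{\pm1\}$. Then $|F_j|\le n(2^{2w}+1)^{rn/B_{j+1}}$. By (1) and $w\ge\log n$,
$$\ln|\Omega_j|=O(qwn/B_{j+1}).\tag{2}$$

For a patch $f$ with anchor $a$ and a sign $s$, define
$$\operatorname{corr}_i(v;f,s)=\frac sn\sum_{x\in[n]}v_x\,Q_{xa}\big(R_i(v)[f]\big).$$
This measures how well the patched memory recovers the signs of $v$ when the anchor is given the sign $s$.

Put $\Delta_j=\gamma n/(16B_j)$ and $b_j=\lceil M\Delta_j/(4L\Lambda n)\rceil$. The multiples of $b_j$ in $\{0,\dots,M-1\}$ are the *$j$-checkpoints*. There are $O(L\Lambda B_j)$ of them.

**Lemma 6 (stable patches).** *For every large $v$ there are a scale $j<L$, a $j$-checkpoint $i$ and $(f,s)\in\Omega_j$ such that, for all signed vectors $v'$,*
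$$\operatorname{corr}_i(v';f,s)\ge\frac{3\gamma}8-\frac{2B_j}nD_i(v,v').$$

*Proof.* We choose in turn a time, an anchor and a scale.

Call an index $t<M$ *$j$-bad* if $\operatorname{dist}(R_t(v),R_i(v))>\Delta_j$, where $i$ is the last $j$-checkpoint with $i\le t$. By Lemma 5(3), at most $\Lambda n/\Delta_j$ of the blocks starting at $j$-checkpoints contain a $j$-bad index. Each contains at most $b_j-1$ of them. So at most $M/(4L)$ indices are $j$-bad. By Lemma 5(4), there is an index $t$ that is bad for no $j$ and for which at most $\varepsilon^2n^2$ pairs are slow on $R_t(v)$.

Let $X$ be the support of $v$, and let $s$ be a most frequent sign on $X$. The set $\{x:v_x=s\}$ has at least $8\varepsilon n$ elements. Its giant has at least $\varepsilon n$ elements, so it contains an $a$ for which at most $\varepsilon n$ pairs $(x,a)$ are slow on $R_t(v)$. The unions $U(v)$ connect $a$ to the giant and to no element of the opposite sign. Hence
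$$Q_{xa}(R_t(v))=sv_x\quad\text{for all but at most }2\varepsilon n\text{ elements }x\in X.$$

The *load* of a cell is the number of $x\in X$ for which $Q_{xa}$ probes it on $R_t(v)$. The loads sum to at most $r|X|$. Since $L=8r$, there is a $j<L$ such that the cells with load in $(B_j,B_{j+1}]$ have total load at most $|X|/8$. Let $f$ have anchor $a$ and record the contents in $R_t(v)$ of all cells with load above $B_{j+1}$. Then $f\in F_j$.

Let $R'$ be any memory. If $Q_{xa}(R'[f])\ne Q_{xa}(R_t(v))$, then the run on $R_t(v)$ probes an unpatched cell in which $R'$ and $R_t(v)$ differ. This happens for at most $|X|/8+B_j\operatorname{dist}(R_t(v),R')$ elements $x\in X$. Therefore
$$s\sum_xv_xQ_{xa}(R'[f])\ge\tfrac34|X|-4\varepsilon n-2B_j\operatorname{dist}(R_t(v),R')\ge\tfrac{\gamma}2n-2B_j\operatorname{dist}(R_t(v),R').$$
Take $R'=R_i(v')$, where $i$ is the last $j$-checkpoint with $i\le t$. The distance on the right is then at most $\Delta_j+\operatorname{dist}(R_i(v),R_i(v'))$, and $2B_j\Delta_j=\gamma n/8$. Replacing $v_x$ by $v'_x$ on the left loses at most $\|v-v'\|_1$. ∎

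### 4.4 The Trade-Off

**Theorem 1 (price of order independence).** *There is an absolute constant $K$ such that every order-independent structure on $n\ge4$ elements, with word size $w\ge\log n$ and times $u,q\ge1$, satisfies*
$$\log n\le K^q\log(uw).$$

*Proof.* Assume (1). We construct a map that contradicts Lemma 3.

*Scores.* For a scale $j$ and a $j$-checkpoint $i$, define $\varphi_{ji}(v)\in\mathbb R^{\Omega_j}$ by
$$\varphi_{ji}(v)(f,s)=\min_{v'}\Big(\operatorname{corr}_i(v';f,s)+\frac{2B_j}nD_i(v,v')\Big).$$
This entry lies between $-1$ and $\operatorname{corr}_i(v;f,s)\le1$. By the triangle inequality,
$$\|\varphi_{ji}(v)-\varphi_{ji}(v')\|_\infty\le\frac{2B_j}nD_i(v,v').\tag{3}$$
Lemma 5(1) gives $\varphi_{ji}(-v)=\varphi_{ji}(v)^*$. By Lemma 6, every large $v$ has $\max\varphi_{ji}(v)\ge3\gamma/8$ for some $j$ and $i$.

*Windows.* Let $\Phi_i(v)\in[0,\Lambda n]$ be the largest $D_i$-length of a chain ending in $v$. Then $\Phi_i(-v)=\Phi_i(v)$, and
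$$D_i(v,v')\le\Phi_i(v')-\Phi_i(v)\qquad\text{for }v\preceq v'.\tag{4}$$
A *window* is a triple $W=(j,i,k)$ of a scale, a $j$-checkpoint and an integer $0\le k\le\lceil\Lambda n/\Delta_j\rceil$. Its weight at $v$ is
$$\omega_W(v)=\max\{0,\ 1-|\Phi_i(v)/\Delta_j-k|\}.$$
For fixed $j$ and $i$ these weights sum to 1. The number of windows of scale $j$ is
$$T_j=O(L\Lambda^2B_j^2)=O(q^3u^2B_j^2).$$

The elements of a chain that have positive weight in $W$ are consecutive. By (4), they form a chain of $D_i$-length less than $2\Delta_j$. By (3),
$$\varphi_{ji}\text{ has total variation at most }\gamma/4\text{ on these elements.}\tag{5}$$

Put $Y_W(v)=\omega_W(v)\varphi_{ji}(v)$. We have
$$\|Y_W(v)-Y_W(v')\|_\infty\le|\omega_W(v)-\omega_W(v')|+\min\{\omega_W(v),\omega_W(v')\}\,\|\varphi_{ji}(v)-\varphi_{ji}(v')\|_\infty .$$
Along a chain, the first terms sum to at most 2 because $\Phi_i$ is monotone. The second terms sum to at most $\gamma/4$ by (5). So $Y_W$ has total variation at most 3 on every chain.

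*Extension to real vectors.* For $z\in\mathbb R^n$ and $0<\theta<1$, let $v^\theta$ have the entry $\operatorname{sign}z_x$ if $|z_x|>\theta$, and $0$ otherwise. These vectors form a chain as $\theta$ decreases. Define
$$y_W(z)=\int_0^1Y_W(v^\theta)\,d\theta .$$
This map is Lipschitz and piecewise affine, and $y_W(-z)=y_W(z)^*$.

Suppose that the numbers $|z_x|$ are distinct and different from 0 and 1. If $|z_x|>1$, then $\partial_xy_W(z)=0$. Otherwise $\partial_xy_W(z)$ is, up to sign, the change of $Y_W$ at the step of the chain where entry $x$ becomes nonzero. Hence
$$\sum_x\|\partial_xy_W(z)\|_\infty\le3\quad\text{for almost all }z.\tag{6}$$

Every $y_W(z)$ is $(r+1)$-attainable. To see this, choose $\theta$ and $x$ uniformly. Given a patch $f$, read its anchor $a$ and simulate $Q_{xa}$ on $R_i(v^\theta)[f]$. The memory $R_i(v^\theta)$ is fixed, so this takes at most $r+1$ probes of $f$. Multiply the result by an independent random sign of mean $\omega_W(v^\theta)v^\theta_x$. The resulting random tree $Q$ satisfies
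$$s\cdot\mathbb E\,Q(f)=\int_0^1\omega_W(v^\theta)\operatorname{corr}_i(v^\theta;f,s)\,d\theta\ge y_W(z)(f,s).$$

*The odd map.* Let $\Psi_j$ be the map of Lemma 4 for $\Omega_j$, depth $r+1$ and $\eta_j=\gamma/(8LT_j)$. Here $\ln N=O(qw)$. Let $g(z)$ be the concatenation of the vectors $\Psi_j(y_W(z))$ over all windows $W=(j,i,k)$. Then $g$ is odd and Lipschitz.

Suppose that at least $\gamma n$ coordinates of $z$ have absolute value at least 1. Then every $v^\theta$ is large. For $W=(j,i,k)$, let $\Theta_W$ be the set of $\theta$ with $\max\varphi_{ji}(v^\theta)\ge3\gamma/8$. Every $\theta$ satisfies this for some $j$ and $i$, so
$$\sum_W\int_{\Theta_W}\omega_W(v^\theta)\,d\theta\ge1 .$$
Hence some window $W=(j,i,k)$ contributes at least $1/(LT_j)$. Choose $\theta_0\in\Theta_W$ of positive weight, and choose $(f,s)$ maximizing $\varphi_{ji}(v^{\theta_0})$. By (5), $\varphi_{ji}(v^\theta)(f,s)\ge\gamma/8$ for every $\theta$ of positive weight. So $y_W(z)(f,s)\ge\eta_j$, and Lemma 4(3) gives $\|g(z)\|\ge1$.

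*The contradiction.* By Lemma 4(2), (2) and (6), for almost all $z$,
$$\sum_x\|\partial_xg(z)\|=O\Big(\sum_{j<L}T_j\,\eta_j^{-5/2}\,qw\sqrt{n/B_{j+1}}\Big)=O\Big(\sum_{j<L}\frac{q^{14}u^7wB_j^7}{(ZB_j)^7}\Big)\sqrt n=O(C^{-7})\sqrt n .$$
For a large absolute constant $C$, this contradicts Lemma 3.

So (1) is false. Induction gives $B_j\le Z^{15^j-1}$, and hence $\log n<15^L\log(Cq^3uw)$. Since $L=O(q)$ and $uw\ge2$, the theorem follows. ∎

**Theorem 2 (price of confluence).** *Let a union-find program (Definition 3) with union time $u$ and query time $q$ (Definition 4) be $\mathcal I$-confluent modulo a compatible equivalence relation, for instance the identity. Then*
$$\log n\le2^{O(q)}\log(u\log n).$$
*In particular:*

1. *If $q=O(1)$, then $u=n^{\Omega(1)}$.*
2. *If $u\le2^{\sqrt{\log n}}$, then $q=\Omega(\log\log n)$.*
3. *In every case, $\max\{u,q\}=\Omega(\log\log n)$.*

*Proof.* Apply Theorem 1 to the structure of Lemma 2. For $w=O(\log(nuq))$ we have $\log(uw)=O(q\log(u\log n))$. This gives the inequality, and the three claims follow from it. ∎

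## 5 Upper Bounds and the Split Property

The upper bounds use a simulation of random access machines in the style of [2]. Consider a deterministic union-find algorithm with polynomially many cells of $O(\log n)$ bits. The state $\sigma_n$ consists of the constraint $\mathit{idle}$ and one constraint $\mathit{cell}(A,V)$ for each cell of the initial memory. In the rules below, $S$ stands for the program counter and the registers, and the built-in functions describe one machine step.

$$\begin{aligned}
\mathit{idle},\ \mathit{union}(X,Y)&\Leftrightarrow\mathit{run}(\mathrm{init}(X,Y))\\
\mathit{run}(S),\ \mathit{cell}(A,V)&\Leftrightarrow\neg\mathrm{halted}(S)\wedge A=\mathrm{addr}(S)\mid\mathit{run}(\mathrm{step}(S,V)),\ \mathit{cell}(A,\mathrm{write}(S,V))\\
\mathit{run}(S)&\Leftrightarrow\mathrm{halted}(S)\mid\mathit{idle}\\
\mathit{query}(X,Y)&\Leftrightarrow\top
\end{aligned}$$

The answer procedure runs two finds and reads each cell by one lookup. The invariant $\mathcal I$ consists of the states reachable from goals. The program terminates on $\mathcal I$. Its final states consist of $\mathit{idle}$ and the memory obtained by executing the unions in some order. We call these states *images*.

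**Theorem 3 (separation).**

1. *There are union-find programs with $u,q=O(\alpha(n))$, and with $u=O(\log n)$ and $q=O(1)$, that are $\mathcal I$-confluent modulo a congruence. This congruence maintains $\mathcal I$, i.e. it relates no state in $\mathcal I$ to a state outside $\mathcal I$.*
2. *Neither pair of times is possible for a union-find program that is $\mathcal I$-confluent modulo a compatible equivalence relation.*
3. *There are $\mathcal I$-confluent union-find programs with $u,q=O(\log n)$ and, for each fixed integer $d\ge1$, with $u=O(n^{1/d})$ and $q=O(1)$.*

*Proof.* For part 1, apply the simulation to the algorithm of Example 1 and to La Poutré's algorithm [10]. In the latter, each find takes worst-case time $O(\alpha(n))$, and $m$ operations take total time $O(n+m\alpha(n))$.

Let $\approx$ be the least congruence that relates images with the same partition. A state in $\mathcal I$ has exactly one constraint per cell and exactly one $\mathit{idle}$ or $\mathit{run}$ constraint. So if it contains an image, the rest consists of pending operations. By monotonicity, replacing that image by another gives a state in $\mathcal I$. Thus $\approx$ maintains $\mathcal I$. An image is equivalent only to images, so the worst-case bound for finds covers the charge in Definition 4.

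Each state in $\mathcal I$ determines a partition: finish the running operation and apply the pending unions. Rule applications and $\approx$ preserve this partition. Derivations from equivalent states therefore end in equivalent images, which proves $\mathcal I$-confluence modulo $\approx$.

Part 2 follows from Theorem 2. For part 3, Appendix A.2 gives algorithms with these times whose memory depends only on the partition. Each state in $\mathcal I$ then has exactly one final state. ∎

**Example 3 (Weighted Labels (cont.)).** The difficulty in Example 2 is not caused by our choice of labels. Suppose the program is replaced by any union-find program with constant query time that is confluent modulo a compatible equivalence. Then its union time rises from $O(\log n)$ to $n^{\Omega(1)}$. By Theorem 3(3), the exponent necessarily depends on the constant in the query time.

## 6 Discussion and Related Work

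Christiansen and Kirkeby introduced confluence modulo equivalence to CHR, with a version of union-find among their examples [4], and developed a meta-level proof method [5]. Gall and Frühwirth [6] replaced the meta-level by the compatibility condition. Theorem 3 does not affect their criterion, but it limits its reach. In our cost model, no choice of program, invariant and compatible equivalence yields inverse-Ackermann union-find. The congruence condition, which suffices for their $\alpha$ property test, is harmless here. The cost comes from the split property, which their $\beta$ property test requires.

Fredman and Saks proved the inverse-Ackermann lower bound for unrestricted union-find [11]. Pătraşcu and Thorup studied trade-offs for incremental connectivity [12]. These bounds do not exploit order independence and so cannot exceed the times in Theorem 3(1).

The closest notion in data structures is *history independence* [13]. For a deterministic structure it means that the memory depends only on the abstract content, here the partition. Order independence is a weaker demand, so Theorem 1 also applies to deterministic history-independent structures. Earlier lower bounds for history independence concern comparison-based heaps and queues [14] and succinct dictionaries [15]. Lower bounds that exploit determinism have recently been found for dictionaries with limited space [16].

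Determinism is necessary in Theorem 1. Give the elements random priorities, and label each class by its element of least priority. The labels depend only on the partition, and a query makes two probes. On any fixed sequence, each label changes $O(\log n)$ times in expectation. Hence no argument that averages over a fixed distribution of inputs can prove the theorem. The bound on the size of arguments is also necessary, since one unbounded term could hold the whole partition.

Several ingredients of the proof are borrowed. Combining the Borsuk–Ulam theorem with Crofton's formula is a known way to bound the volume of odd maps; see [17] for such arguments. The threshold integral is a signed Lovász extension [18]. Patches resemble the published bits of cell-probe lower bounds [19]. The game in Appendix A.1 uses entropy smoothing of sequential strategies, as in [20].

## 7 Conclusion and Future Work

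For union-find programs with ground stores of word-sized constraints, confluence excludes inverse-Ackermann time, and it makes unions polynomially slow if queries take constant time (cf. Theorem 2). In the cost model of Definition 4, compatible equivalences do not change this, whereas general congruences do (cf. Theorem 3). A confluence test that is to cover such optimal programs must therefore admit equivalences without the split property.

Our bounds on the time per operation are not tight: the best confluent program lies between $\Omega(\log\log n)$ and $O(\log n)$. We also leave open whether the lower bound survives when stores may contain local variables between operations, or when queries are charged only for rule applications and not for lookups.

## A Proofs

### A.1 Proof of the Smoothing Lemma

We prove Lemma 4 by means of a game. One player chooses a distribution $\mu$ on $\Omega$. The other chooses a distribution $\pi$ on decision trees and tries to guess $s$ by probing $f$. We pad all trees to depth exactly $r$. Square roots of vectors are taken entrywise.

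*The game.* A *transcript* is a tuple $t=(a_1,c_1,\dots,a_r,c_r,b,s)$ of addresses, contents, a guess $b\in\{\pm1\}$ and a sign $s$. There are $N$ transcripts. Define:

- $\mu_t$ is the $\mu$-probability that the sign is $s$ and $f(a_k)=c_k$ for all $k$.
- $\pi_t$ is the $\pi$-probability that the tree, given the replies $c_1,\dots,c_r$, probes $a_1,\dots,a_r$ and outputs $b$.

These quantities are linear in $\mu$ and $\pi$, respectively. The transcript of a play has the distribution $P_t=\mu_t\pi_t$. Let $V(\mu,\pi)=\sum_tbs\,P_t\in[-1,1]$.

Put $e(x)=x\ln x$ with $e(0)=0$, and
$$\lambda_0=\frac\eta8,\qquad\lambda_1=\frac\eta{8\ln|\Omega|},\qquad\lambda_2=\frac{\eta^2}{64\ln N}.$$
The first player maximizes, and the second minimizes,
$$J_y(\mu,\pi)=\langle\mu,y\rangle-\lambda_0V(\mu,\pi)-\lambda_1\sum_{(f,s)}e(\mu(f,s))+\lambda_2\sum_t\big(\mu_te(\pi_t)-\pi_te(\mu_t)\big).$$
The third term, including its sign, lies in $[0,\eta/8]$. The numbers $-\sum_t\mu_te(\pi_t)$ and $-\sum_t\pi_te(\mu_t)$ are nonnegative, and their sum is the entropy of $P$. So the last term has absolute value at most $\lambda_2\ln N=\eta^2/64$.

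The function $J_y$ is continuous, concave in $\mu$ and convex in $\pi$. By the minimax theorem it has a saddle point.

*Stability.* Since $e''(x)=1/x$, for all $x,x'\ge0$ that are not both zero,
$$\frac{e(x)+e(x')}2-e\Big(\frac{x+x'}2\Big)\ge\frac{(x-x')^2}{8\max\{x,x'\}}\ge\frac{(\sqrt x-\sqrt{x'})^2}8 .$$
Let $(\mu,\pi)$ and $(\mu',\pi')$ be saddle points for $y$ and $y'$, with transcript distributions $P$ and $P'$. Put
$$X=\|\sqrt\mu-\sqrt{\mu'}\|,\qquad\xi_t=\sqrt{\mu_t}-\sqrt{\mu'_t},\qquad\zeta_t=\sqrt{\pi_t}-\sqrt{\pi'_t},$$
where the norm in $X$ is taken in $\mathbb R^\Omega$. Comparing each optimal strategy with the midpoint of the two strategies gives
$$J_y(\mu,\pi)-J_y(\mu',\pi)\ge\frac{\lambda_1}4X^2+\frac{\lambda_2}4\sum_t\pi_t\xi_t^2,$$
$$J_y(\mu,\pi')-J_y(\mu,\pi)\ge\frac{\lambda_2}4\sum_t\mu_t\zeta_t^2 .$$
Add these inequalities and the two obtained by exchanging primed and unprimed symbols. The result is
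$$\langle\mu-\mu',y-y'\rangle\ge\frac{\lambda_1}2X^2+\frac{\lambda_2}4\sum_t\big((\pi_t+\pi'_t)\xi_t^2+(\mu_t+\mu'_t)\zeta_t^2\big).$$
We have
$$\sqrt{P_t}-\sqrt{P'_t}=\sqrt{\pi_t}\,\xi_t+\sqrt{\mu'_t}\,\zeta_t=\sqrt{\pi'_t}\,\xi_t+\sqrt{\mu_t}\,\zeta_t .$$
Applying $(x+x')^2\le2x^2+2x'^2$ to both expressions and averaging shows that the sum over $t$ above is at least $\|\sqrt P-\sqrt{P'}\|^2$. Also $\|\mu-\mu'\|_1\le2X$ by the Cauchy–Schwarz inequality. Hence
$$\frac{\lambda_2}4\|\sqrt P-\sqrt{P'}\|^2\le2X\|y-y'\|_\infty-\frac{\lambda_1}2X^2\le\frac2{\lambda_1}\|y-y'\|_\infty^2 ,$$
that is,
$$\|\sqrt P-\sqrt{P'}\|\le64\,\eta^{-3/2}\sqrt{\ln|\Omega|\,\ln N}\;\|y-y'\|_\infty .\tag{7}$$
Taking $y=y'$ shows that $P$ depends only on $y$.

*The map.* Let $t^*$ arise from $t$ by negating both $b$ and $s$, and put $P^*_t=P_{t^*}$. Define
$$\Psi(y)=\frac4\eta\big(\sqrt P-\sqrt{P^*}\big).$$
Negating all signs and all outputs turns a saddle point for $y$ into one for $y^*$, with transcript distribution $P^*$. This proves property 1. Property 2 follows from (7).

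For property 3, let $y$ be $r$-attainable with $\max y\ge\eta$. Compare $\mu$ with the point mass at a largest entry of $y$. The bounds on the terms of $J_y$ give
$$\langle\mu,y\rangle\ge\eta-2\lambda_0-\frac\eta8-\frac{\eta^2}{32}\ge\frac\eta2 .$$
By attainability, some $\pi^0$ satisfies $V(\mu,\pi^0)\ge\langle\mu,y\rangle$. Comparing $\pi$ with $\pi^0$ gives
$$V(\mu,\pi)\ge\frac\eta2-\frac{\eta^2}{32\lambda_0}=\frac\eta4 .$$

Write $t=(h,b,s)$, where $h$ lists the probes and replies. Then $\mu_t=\mu_{h,s}$ does not depend on $b$, and $\pi_t=\pi_{h,b}$ does not depend on $s$. Therefore
$$\begin{aligned}
V(\mu,\pi)&=\sum_h(\mu_{h,+}-\mu_{h,-})(\pi_{h,+}-\pi_{h,-})\le\sum_h|\mu_{h,+}-\mu_{h,-}|\,(\pi_{h,+}+\pi_{h,-})\\
&=\sum_h\Big|\sum_b\big(P_{(h,b,+)}-P_{(h,-b,-)}\big)\Big|\le\frac12\|P-P^*\|_1\le\|\sqrt P-\sqrt{P^*}\| .
\end{aligned}$$
So $\|\Psi(y)\|\ge1$. ∎

### A.2 The Confluent Programs

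We complete the proof of Theorem 3(3) by the standard merging of tries. Write the elements as strings of $d$ digits in base $b$, where $b^d\ge n$.

For a class $X$ and $0\le i\le d$, a *node of depth $i$* is a nonempty set consisting of all elements of $X$ with a given prefix of length $i$. Its name is $(i,x)$, where $x$ is its least element. For each possible name, the memory has a record with one parent field and $b$ child fields. Unused fields and records are zero. The memory therefore depends only on the partition.

A find for $x$ follows $d$ parent fields from $(d,x)$ to the root. A union finds both roots and merges them if they differ. Two nodes with the same prefix are merged as follows.

1. Keep the record with the smaller name.
2. For each digit for which both nodes have a child, merge the two children recursively.
3. Enter all resulting children in the kept record and set their parent fields.
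4. Clear the other record.

Two leaves are never merged, because the classes are disjoint. Apart from its recursive calls, a merge takes time $O(b)$ and removes one node. There are $n(d+1)$ nodes initially, and no further nodes are created. Hence $m$ unions take time $O(md+ndb)$, and a query takes time $O(d)$.

Taking $b=2$ and $d=\lceil\log n\rceil$ gives $u,q=O(\log n)$. Taking $d$ fixed and $b=\lceil n^{1/d}\rceil$ gives $u=O(n^{1/d})$ and $q=O(1)$. ∎
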